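# Efficient and Bartlett-Correctable Empirical Likelihood under Poisson, Rejective and Rao–Sampford Sampling

Claude

*Autonomous unpublished manuscript*

*Abstract:* We construct an empirical likelihood for finite population parameters defined by just-identified or over-identified estimating equations of fixed dimension. The first sampling stage is Poisson, or stratified rejective or Rao–Sampford, and its sampling fraction need not be small. Subsamples of bounded size may be drawn at a second stage. For bounded and possibly non-differentiable estimating functions, under regularity conditions on the design and on identification, the estimator has asymptotic variance no larger than that of the sample empirical likelihood estimator, and the likelihood ratio has a standard chi-square limit. For smooth estimating functions satisfying non-degeneracy and Cramér conditions, an estimable Bartlett factor reduces the error of the chi-square approximation to $O(n^{-2})$, for linear or nonlinear hypotheses. A vanishing randomization removes the need for Cramér's condition. Under a minimum signal condition, the same accuracy holds after penalized variable selection. The sample empirical likelihood itself is not Bartlett correctable, even under Bernoulli sampling.

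*Key words and phrases:* Bartlett correction, Design-based inference, Edgeworth expansion, Oracle property, Over-identified estimating equations, Unequal probability sampling.

## 1. Introduction

Many targets of survey analysis, including means, quantiles and regression coefficients, solve census estimating equations. Design-based inference holds the population fixed and uses only the randomness of the sample. When a sizeable share of the population is sampled without replacement, both the variance and the skewness of survey weighted sums differ from their counterparts for independent data.

Empirical likelihood for surveys began with Hartley and Rao (1968). Later versions include the pseudo empirical likelihood (Chen and Sitter, 1999; Wu and Rao, 2006) and the population empirical likelihood (Chen and Kim, 2014). Berger and De La Riva Torres (2016) and Oguz-Alper and Berger (2016) obtained standard chi-square limits under particular designs, and the former paper includes an adjustment for large sampling fractions. Zhao, Haziza and Wu (2022), hereafter ZHW, developed a general theory of the sample empirical likelihood (SEL). They proved asymptotic normality with a sandwich variance (their Theorem 1), weighted chi-square limits for tests (Theorems 2 and 3), and an oracle property (Theorem 4). Zhao, Rao and Wu (2020) carried this theory over to public-use data. All these results are of first order.

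For independent and identically distributed data, a Bartlett correction gives error $O(n^{-2})$ (DiCiccio, Hall and Romano, 1991), even for over-identified equations (Chen and Cui, 2007). Design-based refinements have relied mainly on the bootstrap. Booth, Butler and Hall (1994) treated stratified random sampling. Wang, Kim and Peng (2019) obtained error $o_p(n^{-1/2})$ for a total under Poisson, simple random and with-replacement sampling. We know of no earlier Bartlett correction for empirical likelihood under sampling without replacement with a non-negligible sampling fraction.

This paper strengthens the conclusions of ZHW's Theorems 1–4 by changing the likelihood. We work with bounded estimating functions and the designs of Section 2, under the regularity conditions C1–C6 of the Supplementary Material. There are four contributions.

(i) The new estimator is never less efficient than the SEL estimator and can be arbitrarily more efficient. Its likelihood ratio has a standard chi-square limit. Differentiability is not needed.

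(ii) For smooth estimating functions, one estimated scale factor gives error $O(n^{-2})$, allowing nuisance parameters and over-identification. This requires non-degeneracy, together with either Cramér's condition or a vanishing randomization.

(iii) Under Bernoulli sampling from a skewed population, no constant rescaling of the SEL ratio has error below order $n^{-1}$.

(iv) When the nonzero coefficients are not too small, the penalized estimator has the efficient oracle variance, and (ii) remains valid after selection.

The main advance is (ii). The variance in (i) is the familiar optimal variance of the method of moments (Hansen, 1982). Our construction follows the dual likelihood idea of Mykland (1995). The proof of (ii) uses the connection between Bartlett correction, normalizing constants and large deviations (Barndorff-Nielsen and Cox, 1984; Mykland, 1999).

Section 2 treats estimation and testing, and Section 3 treats variable selection. Section 4 gives the Bartlett factor and its estimator. Section 5 discusses limitations. Conditions and proofs are in the Supplementary Material.

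## 2. Empirical Likelihood Inference for Complex Surveys

Consider a sequence of finite populations $\mathcal U=\{1,\dots,N\}$ with estimating functions $g_i(\theta)\in\mathbb R^r$, where $\theta\in\Theta\subset\mathbb R^p$ and $r\ge p$ are fixed. The parameter $\theta_N$ solves
$$U_N(\theta)=N^{-1}\sum_{i\in\mathcal U}g_i(\theta)=0,$$
with a small error allowed in the non-differentiable case. Let $\Gamma$ be the slope of $U_N$ at $\theta_N$.

The population is partitioned into primary sampling units (PSUs) $\mathcal U_j$. Under a reference design $P^\circ$, PSUs are selected independently, with indicators $I_j$ and probabilities $q_j\in(0,1]$. A subsample $S_j$ is then drawn independently in each selected PSU, with inclusion probabilities $\pi_{A|j}=P^\circ(A\subset S_j\mid I_j=1)$. Put $S_j=\emptyset$ if $I_j=0$, and
$$S=\bigcup_jS_j,\qquad n=\sum_jq_j,\qquad d_i=(q_j\pi_{i|j})^{-1}\ \ (i\in\mathcal U_j),\qquad \hat U(\theta)=N^{-1}\sum_{i\in S}d_ig_i(\theta).$$

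The actual design $P$ fixes the number of selected PSUs in each of $H\ge0$ disjoint strata, where $H$ is fixed. Let $e_j\in\mathbb R^H$ indicate the stratum of PSU $j$, with $e_j=0$ outside these strata. Suppose that $m=\sum_jq_je_j$ is an integer vector. Then
$$\frac{dP}{dP^\circ}\propto w\cdot 1\Big\{\sum_jI_je_j=m\Big\},\qquad w=\prod_{h=1}^Hw_h .$$
Rejective sampling in stratum $h$ corresponds to $w_h=1$. Rao–Sampford sampling (Sampford, 1967) corresponds to $w_h=\sum_{j\in h}I_j(1-q_j)/\sum_{j\in h}q_j(1-q_j)$.

Single-unit PSUs give single-stage designs, including stratified simple random sampling. Taking $q_j=1$ gives designs with many small strata. The $q_j$ are the exact first-stage inclusion probabilities except under rejective sampling, where their relative error is $O(n^{-1})$ (Hájek, 1964, Theorem 5.1).

Let $\Sigma$ be $n^{-1}$ times the $P^\circ$-covariance matrix of $(n\hat U(\theta_N),\sum_jI_je_j)$. Put $\Omega=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$, or $\Omega=\Sigma$ if $H=0$. Lemma 2 shows that $\Omega$ is the asymptotic design variance of $\sqrt n\,\hat U(\theta_N)$.

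### 2.1. Point estimation and asymptotic properties

For $\eta=(\lambda,\mu)\in\mathbb R^r\times\mathbb R^H$, let $u_i=\exp\{(n/N)\lambda^{\mathrm T}g_i(\theta)\}-1$ and
$$L_j=\sum_{A\subset S_j,\ |A|\le4}\pi_{A|j}^{-1}\prod_{i\in A}u_i,\qquad 
\xi_j(\eta,\theta)=I_j\log\Big\{1+\frac{\exp(q_j\mu^{\mathrm T}e_j)L_j-1}{q_j}\Big\}.$$
The empty set contributes $1$ to $L_j$. For a sufficiently small constant $\varepsilon>0$, define
$$G(\eta,\theta)=\frac1n\Big\{\sum_j\xi_j(\eta,\theta)-\mu^{\mathrm T}m\Big\},\qquad \ell(\theta)=n\max_{|\eta|\le\varepsilon}G(\eta,\theta).\tag{2.1}$$
The reason for this choice is that $\exp(nG)$ is unbiased under $P^\circ$ for $\exp\{n\lambda^{\mathrm T}U_N(\theta)\}$, up to fifth-order terms in the exponent. Thus $nG(\cdot,\theta_N)$ behaves like a parametric log-likelihood ratio.

In a single-stage design, the summands of (2.1) are $\log\{1+(e^{t_i}-1)/q_i\}$, with $t_i=(n/N)\lambda^{\mathrm T}g_i+q_i\mu^{\mathrm T}e_i$. Replacing $e^t-1$ by $t$ and omitting $\mu$ gives the SEL. The summands are concave, so the restriction $|\eta|\le\varepsilon$ can be dropped in this case.

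The corresponding primal problem, for $q_i<1$, minimizes $\sum_{i\in S}\omega_i\,\mathrm{KL}(\omega_i^{-1},q_i)$ over weights $\omega_i\ge1$, subject to $\sum_S\omega_ig_i(\theta)=0$ and $\sum_S\omega_iq_ie_i=m$. Here KL is the Bernoulli Kullback–Leibler divergence. Its entropy, $(\omega-1)\log(\omega-1)-\omega\log\omega$, was used by Kwon, Kim and Qiu (2025) for design-optimal calibration under Poisson sampling.

Conditions C1–C3 require bounded estimating functions, identification, bounded subsample sizes, comparable inclusion probabilities and a nonsingular $\Sigma$. They allow indicator functions, as in quantile regression.

**Theorem 1.** *Suppose that C1–C3 hold and that $\hat\theta$ minimizes $\ell$ over $\Theta$ up to $o_p(1)$. Let $V=(\Gamma^{\mathrm T}\Omega^{-1}\Gamma)^{-1}$.*

*(i) $V^{-1/2}\sqrt n(\hat\theta-\theta_N)$ converges in distribution to $N(0,I_p)$.*

*(ii) $V\preceq M\Omega M^{\mathrm T}$ for every matrix $M$ with $M\Gamma=I_p$.*

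On the $\sqrt n$ scale, the variance in ZHW's Theorem 1 is $M\Omega M^{\mathrm T}$ with $M=(\Gamma^{\mathrm T}W^{-1}\Gamma)^{-1}\Gamma^{\mathrm T}W^{-1}$, where $W\propto\sum_{\mathcal U}d_ig_i(\theta_N)g_i(\theta_N)^{\mathrm T}$. It is therefore never smaller than $V$.

The ratio of the two can be arbitrarily large. Take two halves of a population with the same mean and variance, Poisson sampled at rates $1/2$ and $1-\delta$, and use one equation for the mean in each half. The SEL weights the halves in proportion to their rates, so its variance stays bounded away from zero as $\delta\to0$. In contrast, $V=O(\delta)$.

### 2.2. Likelihood ratio tests for general hypotheses

Consider $H_0:\Phi(\theta_N)=0$, where $\Phi$ has $k\le p$ smooth components and a Jacobian of full rank. Define
$$T=2\Big\{\inf_{\Phi(\theta)=0}\ell(\theta)-\inf_{\theta}\ell(\theta)\Big\},\qquad T_B=\frac{T}{1+\hat b/n},$$
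with $\hat b$ as in Section 4. Condition C4 imposes smoothness and an exact census solution, C5 is a non-degeneracy condition, and C6 is Cramér's condition.

**Theorem 2.** *Suppose that C1–C3 and $H_0$ hold.*

*(i) $T$ converges in distribution to $\chi^2_k$.*

*(ii) If C4–C6 also hold, then*
$$\sup_t\big|P(T_B\le t)-P(\chi^2_k\le t)\big|=O(n^{-2}).$$

*(iii) Suppose that C4 and C5 hold. Let $\sigma=n^{-\gamma}$ for a fixed $\gamma\in(0,1/2)$, and let $\epsilon_1,\dots,\epsilon_k$ be standard normal, independent of each other and of the sample. Then the bound in (ii) holds, without C6, for*
$$T^*=\frac{(T_B^{1/2}+\sigma\epsilon_1)^2+\sigma^2\sum_{l=2}^k\epsilon_l^2}{1+\sigma^2}.$$

Inverting these tests gives confidence regions with coverage error $O(n^{-2})$. Part (iii) applies to categorical data. Adding small noise to remove lattice effects is an established device; see Lahiri (1993).

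The next result shows that changing the likelihood is necessary for a scale correction to work.

**Proposition 1.** *Consider Bernoulli sampling at a fixed rate $f\in(0,1)$ and a population mean $\theta_N$ of bounded values $y_i$. Put $g_i=y_i-\theta_N$. Suppose that $N^{-1}\sum g_i^3$ is bounded away from zero, and that $X_i=I_i(g_i,\dots,g_i^{12})$ satisfies the covariance bound in C5 and also C6. Let $T_{SEL}=2\max_\lambda\sum_S\log(1+\lambda g_i)$. Then, for some $c>0$ and all large $N$,*
$$\inf_{a>0}\sup_t\big|P(T_{SEL}\le at)-P(\chi_1^2\le t)\big|\ge c/n.$$

## 3. Design-based Variable Selection and Its Oracle Property

Write $\theta_N=(\theta_{N1},0)$, where $\theta_{N1}$ contains the $p_1\ge1$ nonzero coordinates. Let $p_\tau$ be the SCAD penalty of Fan and Li (2001). It is nondecreasing, equals $\tau t$ on $[0,\tau]$, and has a constant value of order $\tau^2$ beyond a fixed multiple of $\tau$. Put
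$$\ell_\tau(\theta)=\ell(\theta)+n\sum_{l=1}^pp_\tau(|\theta_l|).$$
The *oracle model* is the model with $\theta_2$ fixed at zero. Let $\Gamma_1$ consist of the first $p_1$ columns of $\Gamma$.

**Theorem 3.** *Suppose that C1–C3 hold, that $\sqrt n\,\tau/\log n\to\infty$, and that $\min_{l\le p_1}|\theta_{N,l}|/\tau\to\infty$.*

*(i) Let $\hat\theta_P$ minimize $\ell_\tau$ up to $o_p(1)$. Then $\hat\theta_{P2}=o_p(n^{-1/2})$, and the coordinates exceeding $\tau$ in absolute value are exactly the nonzero ones with probability tending to one. Moreover, $\sqrt n(\hat\theta_{P1}-\theta_{N1})$ is asymptotically normal with mean zero and variance $(\Gamma_1^{\mathrm T}\Omega^{-1}\Gamma_1)^{-1}$.*

*(ii) If C4 also holds, every global minimizer of $\ell_\tau$ equals the minimizer of $\ell$ in the oracle model, outside an event of probability $O(n^{-l})$ for every $l$.*

*(iii) Suppose that C4 holds, that C5 holds in the oracle model, and that $\Phi(\theta_{N1})=0$. Compute $T$ from $\ell_\tau$, and compute $\hat b$ from the selected variables. Then Theorem 2(iii) holds, and so does Theorem 2(ii) under C6.*

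The variance in ZHW's Theorem 4 has the form $M\Omega M^{\mathrm T}$ with $M\Gamma_1=I_{p_1}$. The variance in (i) is therefore no larger. Their Theorem 5 gives a chi-square limit after selection for single-stage designs with replacement or with negligible sampling fractions. Part (iii) allows large sampling fractions and has error $O(n^{-2})$.

## 4. Practical Implementations

The Bartlett factor $b$ is determined by $E(T)\approx k(1+b/n)$. We give a finite formula for it under C1–C4.

Let $y$ collect the derivatives of $G-E^\circ G$ of orders one to three at $(0,\theta_N)$, together with the $w_h-1$. Write $y=(y_1,y_2)$, where $y_2=n^{-1}(\sum_jI_je_j-m)$ vanishes under $P$. Solving the stationarity equations of (2.1) by power series gives the expansion $J_2+J_3+J_4+\cdots$ of $T/(2n)$. Here $J_l$ is a homogeneous polynomial of degree $l$ in $y_1$.

Let $K_l(t)$ be the degree-$l$ part of $n^{-1}\log E^\circ\exp(nt^{\mathrm T}y)$. Put $\mathcal P_0=1$, $\mathcal P_1=K_3$ and $\mathcal P_2=K_4+K_3^2/2$. Let $(\zeta_1,\zeta_2)$ be centred Gaussian with the $P^\circ$-covariance of $\sqrt n\,y$. For a polynomial $F$, define
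$$\mathsf M_l(F)=\mathcal P_l(\partial_{y_1},-\partial_{y_2})\Big[E\{F(y_1+\zeta_1)\mid\zeta_2=y_2\}\,e^{-y_2^{\mathrm T}\Sigma_{22}^{-1}y_2/2}\Big]_{y=0}.$$
Regarding $w$ as a polynomial in $y_1$, set
$$kb=\text{the coefficient of }t^2\text{ in }\ \sum_{l=0}^2t^l\,\mathsf M_l\big[(2J_2-k+2tJ_3+2t^2J_4)\,w(t\,\cdot)\big].\tag{4.1}$$

Lemma 4 shows that $b$ is a rational function of derivatives of $\Phi$ and of finitely many population sums $\kappa(\theta_N)$, where
$$\kappa(\theta)=\frac1n\sum_j\sum_{A\subset\mathcal U_j,\,|A|\le4}c_{j,A}(\theta).$$
Each $c_{j,A}$ involves only the design and the data of the units in $A$. We estimate these sums by
$$\hat\kappa(\theta)=\frac1n\sum_jI_j\sum_{A\subset S_j,\,|A|\le4}\frac{c_{j,A}(\theta)}{q_j\pi_{A|j}}.\tag{4.2}$$
The estimator $\hat b$ is obtained by substituting $\hat\kappa$ and the derivatives of $\Phi$, both evaluated at the minimizer of $\ell$ under $H_0$. Set $\hat b=0$ if the result is undefined or exceeds $n/2$ in absolute value. Joint inclusion probabilities are needed only within PSUs.

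As an example, consider single-stage Poisson sampling with $r=p=1$. Put $g_i=g_i(\theta_N)$, $v=\sum(d_i-1)g_i^2$, $s_1=\sum(d_i-1)g_i^3$ and $s_2=\sum(d_i-1)^2g_i^3$, with sums over $\mathcal U$. Then (4.1) becomes
$$\frac bn=\frac{\sum(d_i-1)(2d_i^2-2d_i-1)g_i^4}{4v^2}-\frac{4s_2^2+4s_1s_2-5s_1^2}{12v^3}.$$
As the sampling fraction tends to zero, this reduces to the classical form $\mu_4/(2\mu_2^2)-\mu_3^2/(3\mu_2^3)$ for $b$.

## 5. Additional Remarks

The stronger conclusions come with restrictions. ZHW allow any design satisfying an assumed central limit theorem and related conditions, and they use moment conditions instead of boundedness. We treat a specific class of designs and prove the required limit theorems for it.

The $O(n^{-2})$ results need smooth estimating functions and positive within-PSU inclusion probabilities up to order four. For Theorems 1, 2(i) and 3(i), the number four can be replaced by two in both $L_j$ and C1, with the same proofs. These results therefore cover designs with two units per stratum.

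Proposition 1 concerns scale corrections only. It does not exclude nonlinear corrections of the type studied by Cordeiro and Ferrari (1991). Finite sample performance has not been examined here.

## Supplementary Material

### S1. Regularity conditions

The constants $c,C>0$ do not depend on $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-l})$ for every $l$. A function is *uniformly smooth* if each of its derivatives is bounded, uniformly in $N$, on a neighbourhood of fixed size.

The function $\Phi$ may depend on $N$. It is uniformly smooth near $\theta_N$, and its Jacobian $\Psi$ at $\theta_N$ has singular values at least $c$.

**C1.** $n\to\infty$, $|S_j|\le C$ and $d_i\le CN/n$. Also $c\le\pi_{A|j}/\prod_{i\in A}\pi_{i|j}\le C$ for all $A\subset\mathcal U_j$ with $|A|\le4$.

**C2.** The set $\Theta$ is fixed and compact, and contains the ball of radius $c$ about $\theta_N$. On $\Theta$, $|g_i|\le C$. For some $a_n=o(n^{-1/2})$, we have $|U_N(\theta_N)|\le a_n$ and, for all $\theta\in\Theta$ and $\rho>0$,
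$$|U_N(\theta)|\ge c|\theta-\theta_N|-a_n,\qquad \frac1N\sum_i\sup_{\theta'\in\Theta,\,|\theta'-\theta|\le\rho}|g_i(\theta')-g_i(\theta)|\le C(\rho+a_n).$$
Uniformly on shrinking neighbourhoods of $\theta_N$, $U_N(\theta)=\Gamma(\theta-\theta_N)+o(|\theta-\theta_N|+n^{-1/2})$. The singular values of $\Gamma$ lie in $[c,C]$.

**C3.** $\Sigma\succeq cI$.

**C4.** $U_N(\theta_N)=0$, the $g_i$ are uniformly smooth near $\theta_N$ with bounds independent of $i$, and $\Gamma=\partial U_N(\theta_N)$.

**C5.** Let $Y_j$ list the derivatives of order at most $12$, at $(0,\theta_N)$, of $\xi_j$ and of the $j$th summands in (4.2). For Rao–Sampford strata, include $I_j(1-q_j)e_j$. There are vectors $X_j$ of fixed dimension $\nu$, determined by $(I_j,S_j)$, with $|X_j|\le CI_j$ and last $H$ coordinates $I_je_j$, such that
$$n^{-1}\sum_j\mathrm{Var}^\circ(X_j)\succeq cI,\qquad Y_j-E^\circ Y_j=\mathsf A(X_j-E^\circ X_j).$$
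The matrix $\mathsf A$ does not depend on $j$, and $\|\mathsf A\|\le C$.

**C6.** For all $\delta,l>0$, $\prod_j|E^\circ\exp(\mathrm i s^{\mathrm T}X_j)|=O(n^{-l})$, uniformly over $s=(s_1,s_2)$ with $\delta\le|s_1|\le n^3$ and $s_2\in\mathbb R^H$.

Condition C5 says that linear dependencies among the Taylor coefficients can be removed in a stable way.

For an example, take a single-stage design whose $H$ strata cover the population and have sizes of order $N$. Within each stratum, let the data and size measures $a_i\ge c$ be independent draws from a fixed distribution with bounded support and a density that is positive on some ball. Let $q_i=\gamma_ha_i\le1-c$, with $\gamma_h\asymp n/N$. Let $g_i$ be a polynomial in the data with uniformly smooth coefficients.

We can then take $X_i=I_ix_i$, where $x_i$ lists finitely many monomials in the data, $a_i$ and $a_i^{-1}$, separately for each stratum. Linear independence and the strong law give C5 almost surely. Further,
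$$1-|E^\circ e^{\mathrm is^{\mathrm T}X_i}|^2=2q_i(1-q_i)(1-\cos s^{\mathrm T}x_i).$$
The nonconstant monomials satisfy Cramér's condition (Bhattacharya and Ghosh, 1978, Lemma 2.2). Hoeffding's inequality on a grid of polynomial size then keeps the population average of $1-\cos s^{\mathrm T}x_i$ away from zero over the range in C6. So C6 also holds almost surely.

If the data and size measures instead take finitely many values, cell indicators verify C5 for any smooth $g_i$.

### S2. Lemmas

Conditions C1–C3 are assumed throughout.

**Lemma 1.** *For $|\eta|\le\varepsilon$, $\xi_j$ is a uniformly smooth function of $\eta$ and the vectors $v_i=(n/N)d_ig_i(\theta)$, $i\in S_j$. Moreover,*
$$\xi_j(0,\theta)=0,\qquad \partial_\eta G(0,\theta)=\Big(\hat U(\theta),\ n^{-1}\big(\textstyle\sum_jI_je_j-m\big)\Big),\qquad E^\circ\partial_\eta^2G(0,\theta_N)=-\Sigma,$$
*and*
$$n^{-1}\log E^\circ e^{nG(\eta,\theta)}=\lambda^{\mathrm T}U_N(\theta)+O(|\lambda|^5).\tag{S1}$$

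*Proof.* The $v_i$ are bounded, $d_i\ge1$, and $u_i/\pi_{i|j}=q_jd_i\{\exp(\lambda^{\mathrm T}v_i/d_i)-1\}$. By C1, the function $\{\exp(q_j\mu^{\mathrm T}e_j)L_j-1\}/q_j$ is uniformly smooth and vanishes at $\eta=0$. This gives the smoothness claim. The gradient follows by differentiation.

Next,
$$E^\circ e^{\xi_j}=e^{q_j\mu^{\mathrm T}e_j}E^\circ(L_j\mid I_j=1)=e^{q_j\mu^{\mathrm T}e_j}\sum_{A\subset\mathcal U_j,\,|A|\le4}\ \prod_{i\in A}u_i .$$
Since $\sum_{\mathcal U_j}|u_i|\le C|\lambda|q_j\sum_{\mathcal U_j}\pi_{i|j}\le C|\lambda|q_j$, the last sum equals $\prod_{\mathcal U_j}(1+u_i)+O(q_j^5|\lambda|^5)$. Take logarithms and sum over $j$ to obtain (S1). Differentiating (S1) twice at $\eta=0$ gives the Hessian identity. ∎

Under C5, put
$$Z=n^{-1}\sum_j(X_j-E^\circ X_j),\qquad x=\sqrt nZ,\qquad K(s)=n^{-1}\log E^\circ e^{ns^{\mathrm T}Z}.$$
The function $K$ is uniformly smooth near zero, because the derivatives of its $j$th summand are $O(q_j)$. Under $P$, $x$ lies in the subspace $\mathcal E$ on which the last $H$ coordinates vanish, and $w=w(Z)$ is a polynomial with $w(0)=1$.

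From now on, $K_a$ denotes the degree-$a$ part of this $K$, and $\mathcal P_l$ is the coefficient of $t^l$ in $\exp(\sum_{a\ge3}t^{a-2}K_a)$. Let $\phi$ be the $N(0,K''(0))$ density, and put $\psi=\sum_{l=0}^4n^{-l/2}\mathcal P_l(-\partial)\phi$. Let $Q$ be the probability measure on $\{x\in\mathcal E:|x|\le\log n\}$ with density proportional to $\psi(x)w(x/\sqrt n)$. This density is positive for large $n$.

**Lemma 2.** *(a) $P\le Cn^{H/2}P^\circ$. Under $P$, $\zeta=\sqrt n\hat U(\theta_N)$ is asymptotically $N(0,\Omega)$.*

*(b) Assume C5. Let $|F|\le1$ on $\mathcal E$, and suppose that the derivatives of $F$ of each order $l$ are bounded by $C_l\sigma^{-l}$ on $|x|\le2\log n$, where $\sigma\le1$. Suppose either that $\sigma\ge n^{-\gamma}$ with $\gamma<1/2$, or that C6 holds and $\sigma\ge n^{-2}$. Then $EF(x)=\int F\,dQ+O(n^{-2})$.*

*Proof.* For (a), use $X_j=(\sum_{S_j}v_i,I_je_j)$ at $\theta_N$, which is non-degenerate by C3. Let $\varphi(t)=E^\circ e^{\mathrm it^{\mathrm T}x}$, with $t=(t_1,t_2)$ and $t_2\in\mathbb R^H$. For small $\delta$ and $|t|\le\delta\sqrt n$, Taylor's formula in $n^{-1/2}$ gives
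$$\varphi(t)=e^{-t^{\mathrm T}K''(0)t/2}\sum_{l\le4}n^{-l/2}\mathcal P_l(\mathrm it)+O(n^{-5/2}e^{-c|t|^2}).\tag{S2}$$
Also
$$|E^\circ e^{\mathrm is^{\mathrm T}X_j}|\le1-q_j(1-q_j)(1-\cos s_2^{\mathrm T}e_j)+Cq_j|s_1|,$$
and $\sum_{j\in h}q_j(1-q_j)\ge cn$. Choose $\delta_1$ small relative to $\delta^2$. Then $|\varphi(t)|\le e^{-cn}$ whenever $|t_1|\le\delta_1\sqrt n$, $|t|>\delta\sqrt n$ and $t_2\in\mathbb T:=[-\pi\sqrt n,\pi\sqrt n]^H$.

Let $\mathcal C=\{\sum_jI_je_j=m\}$. Fourier inversion gives
$$n^{H/2}E^\circ\big(e^{\mathrm it_1^{\mathrm T}x_1}1_{\mathcal C}\big)=(2\pi)^{-H}\int_{\mathbb T}\varphi(t)\,dt_2 .$$
The two bounds show that $P^\circ(\mathcal C)\asymp n^{-H/2}$, and that $\zeta$ given $\mathcal C$ is asymptotically $N(0,\Omega)$. On $\mathcal C$, $w$ is bounded. By Bernstein's inequality, $w\to1$ in probability given $\mathcal C$. This proves (a).

For (b), part (a) and Bernstein's inequality give $|x|\le\log n$ w.o.p. Multiply $Fw$ by a smooth cutoff that equals one on this ball and vanishes for $|x|>2\log n$. Call the product $F_1$. Its Fourier transform satisfies, for every $l$,
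$$|\hat F_1(t_1)|\le C_l(\log n)^\nu(1+\sigma|t_1|)^{-l}.$$
We have
$$n^{H/2}E^\circ(F_11_{\mathcal C})=(2\pi)^{-\nu}\int\!\!\int_{\mathbb T}\hat F_1(t_1)\varphi(t)\,dt_2\,dt_1.$$

The region $|t_1|>\delta_1\sqrt n$ contributes less than any power of $n$. If $\sigma\ge n^{-\gamma}$, this follows from the decay of $\hat F_1$. In the other case, use C6 for $|t_1|\le n^3$ and the decay of $\hat F_1$ beyond that.

On the remaining region, (S2) and the exponential bound show that the integral equals $\int_{\mathcal E}F_1\psi+O(n^{-5/2}\log^\nu n)$. Divide by the same expression for $F=1$, which is bounded away from zero. ∎

**Lemma 3.** *Let $D=\ell/n$. W.o.p., $|\hat U(\theta_N)|\le C\log n/\sqrt n$, the function $G(\cdot,\theta)$ is uniformly strongly concave for $\theta$ in a fixed neighbourhood of $\theta_N$, and for all $\theta\in\Theta$,*
$$D(\theta)^{1/2}\ge c|\theta-\theta_N|-C\{n^{-1/2}+|\hat U(\theta_N)|\},\qquad D(\theta_N)\le C|\hat U(\theta_N)|^2.\tag{S3}$$
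*Uniformly for bounded $t$,*
$$\ell(\theta_N+t/\sqrt n)=\tfrac12(\zeta+\Gamma t)^{\mathrm T}\Omega^{-1}(\zeta+\Gamma t)+o_p(1).\tag{S4}$$

*Proof.* By Lemma 2(a), statements that hold w.o.p. under $P^\circ$ also do so under $P$. Fix $\delta>0$, and let $\hat\Sigma(\theta)=-\partial_\eta^2G(0,\theta)$. Bernstein's inequality gives, w.o.p., the bound on $\hat U(\theta_N)$, together with $\sum_jI_j\le2n$ and $\|\hat\Sigma(\theta_N)-\Sigma\|\le\delta$.

Suppose that $|f_i|\le C$ and $N^{-1}\sum|f_i|\le C\rho$. Under $P^\circ$, the PSU totals $(n/N)\sum_{S_j}d_if_i$ are independent and bounded, and their variances sum to at most $Cn\rho$. Hence $N^{-1}\sum_Sd_if_i$ is within $\delta\rho$ of its mean, except with probability $2\exp(-c_\delta n\rho)$.

For each of the $O(\log n)$ radii $\rho=2^ln^{-1/2}$, cover the $\rho$-ball about $\theta_N$ in $\Theta$ by $O(\delta^{-p})$ balls of radius $\delta\rho$. Apply the preceding bound to $g_i-g_i(\theta_N)$ at each centre, to its norm, and to the oscillation of $g_i$ on each small ball. By C2, w.o.p. and for all $\theta$,
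$$|\hat U(\theta)-\hat U(\theta_N)-U_N(\theta)+U_N(\theta_N)|\le C\delta(n^{-1/2}+|\theta-\theta_N|),$$
$$\|\hat\Sigma(\theta)-\hat\Sigma(\theta_N)\|\le CN^{-1}\sum_Sd_i|g_i(\theta)-g_i(\theta_N)|\le C(n^{-1/2}+|\theta-\theta_N|).$$

The second and third $\eta$-derivatives of $G$ are bounded. Strong concavity follows for small $\varepsilon$, and gives the upper bound in (S3). Taking $\eta=(c\hat U(\theta),0)$ gives $D(\theta)\ge c|\hat U(\theta)|^2$. Together with C2, this gives the lower bound.

Finally, maximize the quadratic expansion of $G$ in $\eta$. The upper left block of $\Sigma^{-1}$ is $\Omega^{-1}$, and $\delta$ is arbitrary, so (S4) follows. ∎

**Lemma 4.** *Under C4, $b$ has the representation stated in Section 4. The ratios $c_{j,A}/(q_j\pi_{A|j})$ are uniformly smooth, and the denominators of the rational function are bounded away from zero.*

*Proof.* Use local coordinates in which $\Phi$ is linear. The power series for $T/(2n)$ involves only inverses of $\Sigma$, $\Gamma^{\mathrm T}\Omega^{-1}\Gamma$ and $\Psi V\Psi^{\mathrm T}$. The functionals $\mathsf M_l$ additionally involve $\Sigma_{22}^{-1}$. This proves rationality and the claim about denominators.

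Put $u=(\eta,\theta-\theta_N)$. Replacing $G(u)$ by $t^{-2}G(tu)$ multiplies a derivative of order $a$ by $t^{a-2}$, and multiplies the saddle values by $t^{-2}$. The derivatives of $E^\circ G$ of order below two vanish. Therefore the orders of the $l$ factors in any monomial of $J_l$ sum to at most $2l-2$. It also follows that $J_2,J_3,J_4$ involve derivatives of $E^\circ G$ only up to order four.

Only covariances enter $\mathsf M_0(J_4)$, and any two factors of a monomial of $J_4$ have total order at most four. The monomials of $J_2$ and $J_3$ have total order at most four. Counts and the $w_h$ involve no differentiation in $\lambda$. Hence every mean or cumulant entering (4.1) involves at most four differentiations in $\lambda$.

A derivative of $\xi_j$ at $\eta=0$ with $a$ differentiations in $\lambda$ has the form $I_j\sum_{A\subset S_j,|A|\le a}f_A(\theta)$. Here $f_A$ is uniformly smooth and depends only on the design and the data in $A$. Products have the same form, with the values of $a$ added. The expectation of such an expression is $\sum_{A\subset\mathcal U_j,|A|\le a}q_j\pi_{A|j}f_A$.

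Expand each cumulant into products of expectations, and group the terms by the union $A$ of their index sets $A_l$. Since $\prod_l\pi_{A_l|j}\le C\pi_{A|j}$ by C1, the resulting coefficients $c_{j,A}$ have the stated properties. ∎

### S3. Proofs of Theorem 1 and Theorem 2(i)

By (S3), approximate minimizers of $\ell$, with or without the restriction $H_0$, lie within $O_p(n^{-1/2})$ of $\theta_N$. Minimizing (S4), as in Pakes and Pollard (1989), gives
$$\sqrt n(\hat\theta-\theta_N)=\hat t+o_p(1),\qquad \hat t=-V\Gamma^{\mathrm T}\Omega^{-1}\zeta .$$
Under $H_0$, the local constraint is asymptotically $\Psi t=0$. Thus
$$T=(\Psi\hat t)^{\mathrm T}(\Psi V\Psi^{\mathrm T})^{-1}\Psi\hat t+o_p(1).\tag{S5}$$
Lemma 2(a) gives both limit laws. If $M\Gamma=I_p$, then $M\Omega M^{\mathrm T}-V=B\Omega B^{\mathrm T}\succeq0$, where $B=M-V\Gamma^{\mathrm T}\Omega^{-1}$. ∎

### S4. Proof of Theorem 2(ii) and (iii)

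All implicit and inverse functions below are uniformly smooth, since the relevant Jacobians have uniformly bounded inverses.

**Step 1: reduction to a smooth function of $Z$.** Use local coordinates $\theta=(\alpha,\beta)$ with $\beta=\Phi(\theta)$ and $\theta_N=0$. Write $u=(\eta,\theta)$, $\bar G=E^\circ G$, and $\tilde\Gamma=(\Gamma^{\mathrm T},0)^{\mathrm T}$, with $\Gamma$ expressed in these coordinates.

By C5, the Taylor polynomial of degree $12$ of $\xi_j-E^\circ\xi_j$ is $s(u)^{\mathrm T}(X_j-E^\circ X_j)$, for a unique polynomial $s$ with bounded coefficients. Define
$$G_z(u)=\bar G(u)+s(u)^{\mathrm T}z .$$
Uniqueness of $s$ and Lemma 1 show that $G_z(0,\theta)=0$, and that $\partial_\mu G_z(0,\theta)$ equals the last $H$ coordinates of $z$.

At $u=0$, the gradient of $\bar G$ vanishes and its Hessian has blocks $-\Sigma$, $\tilde\Gamma$ and $0$. So, for small $z$ and $\theta$, the local maximum $D_z(\theta)=\max_\eta G_z(\eta,\theta)$ is nonnegative, uniformly smooth and strongly convex in $\theta$. Put
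$$J(z)=\min_{\beta=0}D_z-\min D_z .$$
Apply Taylor's formula with integral remainder to $\beta\mapsto\min_\alpha D_z(\alpha,\beta)$ at its minimizer $\hat\beta(z)$. This gives
$$J(z)=\tfrac12|h(z)|^2,\qquad h(z)=B(z)^{1/2}\hat\beta(z),$$
where $B$ is uniformly smooth and uniformly positive definite.

By Lemma 3, w.o.p. the restricted and unrestricted saddle points of both $G$ and $G_Z$ lie in a ball of radius $\rho=C\log n/\sqrt n$. On that ball, $|G-G_Z|\le C\rho^{13}$. Hence $|T-n|h(Z)|^2|\le Cn\rho^{13}$. By strong convexity, the two restricted minimizers differ by $O(\rho^{13/2})$.

Expand $\hat\kappa-\kappa$ to degree $12$ in $\theta$. Lemma 4 and C5 then give $\hat b=b(Z)+O(\rho^{13/2})$ w.o.p., where $b(\cdot)$ is uniformly smooth and $b(0)=b$. Consequently, w.o.p.,
$$\big|T_B^{1/2}-|R(x)|\big|\le n^{-5/2},\qquad R(x)=\frac{\sqrt n\,h(x/\sqrt n)}{\{1+b(x/\sqrt n)/n\}^{1/2}}.\tag{S6}$$

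**Step 2: the rate function of $h(Z)$.** Let $K^*$ be the Legendre transform of $K$. We show that
$$\Lambda(y):=\min\{K^*(z):z\in\mathcal E\text{ near }0,\ h(z)=y\}=\tfrac12|y|^2+O(|y|^5).\tag{S7}$$

The Taylor remainder of $\xi_j$ is at most $CI_j|u|^{13}$, so removing it changes $\log E^\circ e^{\xi_j}$ by $O(q_j|u|^{13})$. Thus (S1) gives
$$K(s(u))+\bar G(u)-\lambda^{\mathrm T}U_N(\theta)=O(|u|^5).\tag{S8}$$
The left side is uniformly smooth, so its gradient is $O(|u|^4)$.

*Lower bound.* At $\theta=0$, (S8) gives
$$G_z(\eta,0)=s^{\mathrm T}z-K(s)+O(|\eta|^5)\le K^*(z)+C|\eta|^5,\qquad s=s(\eta,0).$$
The maximizing $\eta$ is $O(|z|)$. Therefore
$$\tfrac12|h(z)|^2=J(z)\le D_z(0)\le K^*(z)+C|z|^5.\tag{S9}$$

*Upper bound.* Let $\Gamma_\alpha$ consist of the columns of $\Gamma$ belonging to $\alpha$. Restrict $\eta$ to the subspace $\Gamma_\alpha^{\mathrm T}\lambda=0$, and put $z(\eta)=\nabla K(s(\eta,0))$. Legendre duality and (S8) give
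$$G_{z(\eta)}(\eta,0)=K^*(z(\eta))+O(|\eta|^5).$$

At $u=(\eta,0)$, with $z$ held fixed at $z(\eta)$, the gradient of $G_z(u)$ equals the gradient of $K(s(u))+\bar G(u)$. By (S8), its $\eta$-component is $O(|\eta|^4)$, because $U_N(0)=0$. Its $\alpha$-component is $\Gamma_\alpha^{\mathrm T}\lambda+O(|\eta|^4)=O(|\eta|^4)$. The Hessian in $(\eta,\alpha)$ is uniformly nonsingular. Thus $(\eta,0)$ is within $O(|\eta|^4)$ of the restricted saddle point, and
$$\min_{\beta=0}D_{z(\eta)}=K^*(z(\eta))+O(|\eta|^5).\tag{S10}$$

Now, for a given small $\beta$, solve
$$\partial_\eta G_{z(\eta)}(0,(\alpha,\beta))=0$$
for $(\eta,\alpha)$, with $\eta$ in the same subspace. There are $r+H$ equations and $r+H$ unknowns. The linearized homogeneous system is $\Sigma\eta+\tilde\Gamma(\alpha,0)=0$. Multiplying it by $\eta^{\mathrm T}$ gives $\eta^{\mathrm T}\Sigma\eta=0$, so $\eta=0$ and then $\alpha=0$. By compactness of the admissible matrices, the system is uniformly invertible. It follows that a uniformly smooth solution $(\eta(\beta),\alpha(\beta))$ exists.

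Write $z_\beta=z(\eta(\beta))$. The $\mu$-equations say that $z_\beta\in\mathcal E$. The full system says that $D_{z_\beta}(\alpha(\beta),\beta)=0$. Hence $\min D_{z_\beta}=0$ and $\hat\beta(z_\beta)=\beta$.

It follows that $\beta\mapsto h(z_\beta)=B(z_\beta)^{1/2}\beta$ is a local diffeomorphism. In particular, $h$ has rank $k$ on $\mathcal E$, uniformly. By (S10),
$$K^*(z_\beta)=\tfrac12|h(z_\beta)|^2+O(|\beta|^5).$$
This is the upper bound in (S7). It also shows that the minimizer defining $\Lambda(y)$ is $O(|y|)$, so (S9) supplies the lower bound.

**Step 3: the density of the signed root.** Call a function *mild* if, on a ball of radius $O(\log n)$, it has the form
$$\text{constant}+n^{-1/2}a_1(x)+n^{-1}a_2(x)+n^{-3/2}a_3(x)+O\{n^{-2}(1+|x|)^C\}.$$
Here $a_1$ is linear, $a_2$ is even of degree at most two, and $a_3$ is an odd polynomial. Their degrees and coefficients are bounded.

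Any uniformly smooth function of $x/\sqrt n$ is mild. Mildness is preserved by substitutions $x=\sqrt n\,\chi(v/\sqrt n)$, where $\chi$ is uniformly smooth and $\chi(0)=0$.

After a linear change of coordinates, assume $K''(0)=I$. Then $\psi/\phi=\sum_{l\le4} n^{-l/2}P_l$, where $P_l=e^{-\Delta/2}\mathcal P_l$ has the parity of $l$ and $\Delta$ is the Laplacian. Direct calculation gives
$$P_1=K_3-\tfrac12\Delta K_3,\qquad P_2-\tfrac12P_1^2=K_4-\tfrac12|\nabla K_3|^2+(\text{even, of degree}\le2),$$
$$K^*(z)=\tfrac12|z|^2-K_3-K_4+\tfrac12|\nabla K_3|^2+O(|z|^5).$$
Therefore the log density of $Q$ equals $-nK^*(x/\sqrt n)$ plus a mild function.

Complete $y=h(z)$ to local coordinates on $\mathcal E$. Taylor's formula about the minimizer of $K^*$ for fixed $y$ gives uniformly smooth coordinates $(y,y')$ in which $K^*=\Lambda(y)+|y'|^2/2$. The log Jacobian is mild. Hence, under $Q$, the vector $v=(v_1,v_2)=\sqrt n(y,y')$ has density
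$$\exp\big\{-n\Lambda(v_1/\sqrt n)-\tfrac12|v_2|^2+\text{mild}\big\}.\tag{S11}$$
Its domain contains a ball of radius $c\log n$, and the mass outside that ball is smaller than any power of $n$.

By (S7), $n\Lambda(v_1/\sqrt n)-|v_1|^2/2$ is mild. After exponentiating and normalizing, the density is the standard normal density multiplied by
$$1+n^{-1/2}a_1+n^{-1}a_2+n^{-3/2}a_3+O\{n^{-2}(1+|v|)^C\}.\tag{S12}$$
The polynomials have the forms described above, and $a_2$ has Gaussian mean zero.

Let $\phi_k$ be the standard normal density on $\mathbb R^k$. Odd terms integrate to zero against radial functions of $v_1$. Averaging $a_2$ over $v_2$ and over the direction of $v_1$ gives $b'(|v_1|^2-k)/2$, for some bounded $b'$. The density $\phi_k(v_1)\{1+b'(|v_1|^2-k)/(2n)\}$ is within $O(n^{-2})$ of the $N(0,(1+b'/n)I_k)$ density in $L^1$. Thus, uniformly over radial $f$ with $|f|\le1$,
$$\int f(v_1)\,dQ=\int f\big((1+b'/n)^{1/2}y\big)\phi_k(y)\,dy+O(n^{-2}).\tag{S13}$$

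To identify $b'$, note that (S12) gives $E_Q(|v_1|^2-k)=kb'/n+O(n^{-2})$. Also $|v_1|^2=2nJ(x/\sqrt n)$. Expand $J$ and $w$, and integrate against $\psi$ by parts; this produces the functionals $\mathsf M_l$. The leading term vanishes, since (S5) shows that $\mathsf M_0(2J_2)=k$. Terms of orders $n^{-1/2}$ and $n^{-3/2}$ vanish by parity. By (4.1), the same expectation is therefore $kb/n+O(n^{-2})$. Hence $b'=b+O(n^{-1})$.

It remains to allow for estimation of $b$. We have
$$(1+b/n)^{1/2}R=v_1+n^{-3/2}(\text{a vector of quadratic forms in }v)+O\{n^{-2}(1+|v|)^C\},$$
and the corresponding expansion holds for first derivatives. Replacing $v_1$ by this vector is a smooth change of variables that alters only $a_3$ and the remainder in (S12). The new $a_3$ is still odd. We conclude that, uniformly over radial $f$ with $|f|\le1$,
$$\int f(R)\,dQ=\int f\phi_k+O(n^{-2}).\tag{S14}$$

**Step 4: return to the sampling design.** The derivatives of $R$ of positive order are bounded on $|x|\le2\log n$.

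For (ii), take $\sigma=n^{-2}$. Let $f_\pm$ be the indicators of the balls of radii $\sqrt t\pm2\sigma$, convolved with a radial mollifier of radius $\sigma$. By (S6), w.o.p.,
$$f_-(R)\le1\{T_B\le t\}\le f_+(R).$$
Apply Lemma 2(b) to $f_\pm\circ R$, and then apply (S14). Since $\int f_\pm\phi_k=P(\chi_k^2\le t)+O(\sigma)$ uniformly in $t$, part (ii) follows.

For (iii), let $f(y)=P\{|y+\sigma\epsilon|^2\le(1+\sigma^2)t\}$, where $\epsilon\sim N(0,I_k)$. This function is radial, its derivatives of order $l$ are $O(\sigma^{-l})$, and $\int f\phi_k=P(\chi_k^2\le t)$. By (S6),
$$P(T^*\le t)=Ef(R)+O(n^{-5/2}/\sigma)+O(n^{-2}).$$
Lemma 2(b), now without C6, and (S14) complete the proof. ∎

### S5. Proof of Proposition 1

Put $m_l=N^{-1}\sum g_i^l$, so that $m_1=0$ and $m_2\ge c$. As in Step 1, $T_{SEL}/(1-f)$ equals $nh(Z)^2$ up to $O(n\rho^{13})$ w.o.p., for a uniformly smooth $h$. Expanding the logarithm gives
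$$\frac{1-f}{2}h(z)^2=\frac{z_1^2}{2(m_2+z_2)}+\frac{m_3z_1^3}{3m_2^3}+O(|z|^4).$$

To first order, the minimizer of $K^*$ for a given value of $h$ lies on the line $z_l=s(1-f)m_{l+1}$. On that line,
$$K^*=(1-f)\Big\{\frac{s^2m_2}2-\frac{(1-2f)s^3m_3}6\Big\}+O(s^4),$$
$$\tfrac12h^2=(1-f)\Big\{\frac{s^2m_2}2-\frac{(1-f)s^3m_3}6\Big\}+O(s^4).$$
The gradient of $K^*-h^2/2$ is $O(s^2)$ near this line, so the second-order displacement of the minimizer contributes only $O(s^4)$. Therefore
$$\Lambda(y)=\frac{y^2}2+\gamma_0y^3+O(y^4),\qquad \gamma_0=\frac{fm_3}{6(1-f)^{1/2}m_2^{3/2}},$$
and $|\gamma_0|\ge c$.

Formula (S11) does not use (S7), so it still applies. Its $n^{-1}$ term now contains $\gamma_0^2v_1^6/2$, and all its other terms have degree at most four. Step 4 gives, uniformly in $t\ge0$,
$$P\{T_{SEL}\le(1-f)t^2\}=P(\chi_1^2\le t^2)+n^{-1}\phi_1(t)\Pi(t)+O(n^{-2}).$$
Here $\Pi$ is a polynomial of degree five with bounded coefficients and leading coefficient $-\gamma_0^2$.

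A scale $a$ giving error $O(n^{-1})$ must equal $(1-f)\{1+O(n^{-1})\}$. Such a scale changes only the coefficient of $t$ in $\Pi$. By equivalence of norms on polynomials of degree at most five, $\sup_{t\ge0}|\phi_1(t)\Pi(t)|\ge c\gamma_0^2$ for every such change. ∎

### S6. Proof of Theorem 3

Comparison with $\theta_N$ and (S3) place a minimizer of $\ell_\tau$ within $C\tau$ of $\theta_N$. This holds w.o.p. for exact minimizers, and with probability tending to one for approximate ones. On that ball, the signal condition makes the penalty on the first $p_1$ coordinates constant. A second comparison with $\theta_N$ therefore gives
$$\ell(\hat\theta_P)+n\sum_{l>p_1}p_\tau(|\hat\theta_{P,l}|)\le\ell(\theta_N)+o_p(1),\tag{S15}$$
with no error term for exact minimizers.

(i) By (S3) and (S15), $\hat\theta_P-\theta_N=O_p(n^{-1/2})$. The penalty on $\hat\theta_{P2}$ is then in its linear range, so $n\tau\|\hat\theta_{P2}\|_1=O_p(1)$. Hence $\hat\theta_{P2}=o_p(n^{-1/2})$, and thresholding at $\tau$ recovers the support. Comparing with points having $\theta_2=0$ shows that $\sqrt n(\hat\theta_{P1}-\theta_{N1})$ minimizes the quadratic (S4) over $t_2=0$, up to $o_p(1)$. The limit law follows as in S3.

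(ii) By (S3) and (S15), w.o.p. every minimizer lies within $\rho=C\log n/\sqrt n$ of $\theta_N$. On this ball, the maximizing $\eta$ in (2.1) is $O(\rho)$. Since $\partial_\theta G(0,\theta)=0$, the envelope theorem gives $|\nabla D|\le C\rho=o(\tau)$.

If $\theta_2\ne0$, setting it to zero lowers the penalty by $n\tau\|\theta_2\|_1$ and raises $\ell$ by at most $Cn\rho\|\theta_2\|_1$. So every minimizer has $\theta_2=0$. The remaining penalty is constant on the ball, which also contains the oracle minimizer. That minimizer is unique by strong convexity, and (ii) follows.

(iii) The same argument applies under the restriction $\Phi(\theta_1)=0$, because $\theta_N$ satisfies it and setting $\theta_2=0$ preserves it. The constant penalties cancel in the likelihood ratio. Thus, w.o.p., $T$ and $\hat b$ equal their values in the oracle model. That model inherits C1–C4, so Theorem 2 applies. ∎
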